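# ExpressivE in Optimal Dimension: Tight Bounds for Capturing Dense and Sparse Knowledge Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Region-based embeddings store a knowledge graph (KG) by placing pairs of entities inside or outside geometric regions. Pavlović and Sallinger proved that their model ExpressivE captures every KG with $n$ entities and $m$ relations in $O(nm)$ dimensions. This leaves open (1) how many dimensions are necessary, (2) how much sparsity saves, and (3) what relation-specific slopes contribute. We answer all three questions. The worst-case dimension is exactly $\min\{nm,\binom n2\}$. For KGs with at most $N$ triples, we determine it up to an absolute constant, simultaneously for all $n$, $m$ and $N$. In particular,

$$\Theta\big((N^2\log^2N/\log\log N)^{1/3}\big)$$

dimensions are necessary and sufficient when the vocabulary is unrestricted. Arbitrary convex regions in place of parallelograms save only a constant factor. If all relations must share their slopes, the answer rises to $\Theta((N\log N)^{2/3})$.

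## 1 Introduction

A knowledge graph records facts as triples $r(a,b)$, where $r$ is a relation and $a,b$ are entities. A KG embedding model (KGE) replaces these symbols by geometric objects. Its size is governed by the embedding dimension $d$.

**Full Expressiveness.** A basic requirement on a KGE is that it can represent any KG. ExpressivE (Pavlović & Sallinger, 2023) meets this requirement by assigning each relation one parallelogram per dimension. Theorem 5.1 of that paper captures any KG with $n$ entities and $m$ relations in $O(nm)$ dimensions. Its proof uses $nm$ dimensions for triples between distinct entities and another $nm$ for self-loops.

**Challenge.** That theorem comes with no lower bound, and it ignores the number $N$ of true triples, which is usually far below $n^2m$. To our knowledge, later work has closed neither gap. The main difficulty is that all relations share the entity embeddings. An optimal construction must let one dimension serve many relations, and a lower bound must limit every way of doing so.

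*Table 1: Worst-case dimension of ExpressivE.*

| Class of KGs | Pavlović & Sallinger (2023) | This paper |
|---|---|---|
| All KGs | at most $2nm$ | exactly $\min\{nm,\binom n2\}$ |
| $N$ triples, $n=N$, fixed $m$ | $O(N)$ | $\Theta(\sqrt{N\log N})$ |
| $N$ triples, $n=m=N$ | $O(N^2)$ | $\Theta((N^2\log^2N/\log\log N)^{1/3})$ |
| The same, with shared slopes | none stated | $\Theta((N\log N)^{2/3})$ |

**Contribution.** Table 1 summarizes the results.

- We find the **exact dimension** at which ExpressivE becomes fully expressive.
- Our main theorem gives the **optimal dimension at every sparsity**, including all logarithmic factors.
- We show that ExpressivE is **optimal up to a constant among all coordinate-wise convex models**.
- We show that **relation-specific slopes** reduce the worst-case dimension for $N$ triples by a factor $\Theta((\log\log N)^{1/3})$.

**Organization.** Section 2 fixes the problem and Section 3 reviews earlier work. Section 4 describes ExpressivE one coordinate at a time. Section 5 states the main results, Section 6 examines slopes and model size, and Section 7 concludes. All proofs are in the appendix.

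## 2 Knowledge Graphs and Expressiveness

Let $\mathbf E$ be a set of $n\ge2$ entities and $\mathbf R$ a set of $m\ge1$ relations. A KG $G$ is a set of triples $r(a,b)$ with $r\in\mathbf R$, *head* $a\in\mathbf E$ and *tail* $b\in\mathbf E$. Self-loops $r(a,a)$ are allowed. Triples in $G$ are *true*, and all others are *false*.

**Expressiveness.** An embedding *captures* $G$ if it accepts exactly the true triples. We ask for the least dimension in which a model captures every KG of a given size.

**Inference Patterns.** We also consider symmetry $r(X,Y)\Rightarrow r(Y,X)$, inversion $r(X,Y)\Leftrightarrow r'(Y,X)$ and hierarchy $r(X,Y)\Rightarrow r'(X,Y)$. Relation embeddings capture a pattern *exactly* if it holds for every choice of entity vectors.

## 3 Related Work

**Bilinear Models.** ComplEx is fully expressive in dimension $nm$ (Trouillon et al., 2017), and SimplE in dimension $\min\{nm,N+1\}$ (Kazemi & Poole, 2018). Badreddine et al. (2026) give necessary and sufficient dimensions for models with a linear output layer, using rank and sign rank. ExpressivE is not of that form.

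**Spatial Models.** The $O(nm)$ bound for ExpressivE follows the corresponding bound for BoxE (Abboud et al., 2020). Both reserve a dimension for each entity–relation pair, as does our simplest construction. Charpenay and Schockaert (2024) formalize coordinate-wise models and prove that octagons capture every KG. Bourgaux et al. (2024) compare expressiveness properties across models. The faithful BoxLitE embeddings of Lourenço et al. (2026) again have a dimension bound containing the term $nm$.

**Boxicity and Order Dimension.** The closest tight result concerns a single relation. Esperet (2016) proved that graphs with $N$ edges have boxicity $O(\sqrt{N\log N})$. He deduced optimality from the lower bound of Erdős, Kierstead and Trotter (1991) for random posets. The case $m=1$ of our main theorem is the analogue of his result.

We borrow four ideas from this area:

- the complement of a matching as a hard instance (Dushnik & Miller, 1941);
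- random constructions for vertices of low degree (Füredi & Kahn, 1986);
- separate treatment of the dense and sparse parts of a graph (Esperet, 2016);
- truncation of linear orders before a union bound (Erdős et al., 1991; see also Biró et al., 2020).

**Our Work.** These results do not address the sharing of one entity ordering among many relations. Sharing changes the exponent from $1/2$ to $2/3$ and produces the $\log\log N$ factor. Our new tools are a coordinate that lets each relation choose among rectangles of many shapes, and a lower bound that controls all three ways of slicing a KG at once.

## 4 ExpressivE and Its Coordinates

**Representation.** A $d$-dimensional ExpressivE embedding consists of $d$ *coordinates*. A coordinate assigns a number $x_a$ to each entity $a$, and to each relation $r$ a region

$$P_r=\{(u,v)\in\mathbb R^2:\ |u-c_r^h-\rho_r^tv|\le d_r^h,\ \ |v-c_r^t-\rho_r^hu|\le d_r^t\}.\tag{1}$$

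The centers $c_r^h,c_r^t$ and slopes $\rho_r^h,\rho_r^t$ are real, and the widths $d_r^h,d_r^t$ are non-negative. The embedding accepts $r(a,b)$ if $(x_a,x_b)\in P_r$ in every coordinate. This is the definition of truth used by Pavlović and Sallinger (2023).

**Covering Interpretation.** A coordinate *excludes* $r(a,b)$ if $(x_a,x_b)\notin P_r$. It is *sound* if it excludes no true triple. Capturing $G$ therefore means finding sound coordinates that together exclude all false triples.

**Variants.** In *EqSlopes ExpressivE*, taken from the original ablation study, the slopes may depend on the coordinate but not on the relation. A *convex coordinate* is more general than (1). It has two maps $x,y:\mathbf E\to\mathbb R$ and arbitrary convex regions $P_r\subseteq\mathbb R^2$, and it tests whether $(x_a,y_b)\in P_r$. An octagon dimension is one convex coordinate, and a BoxE dimension is two.

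Let $D(n,m,N)$ be the least $d\ge1$ such that ExpressivE captures, in dimension $d$, every KG with $n$ entities, $m$ relations and at most $N$ triples. Define $D_{\rm eq}$ and $D_{\rm cvx}$ likewise for the two variants. Then

$$D_{\rm cvx}\le D\le D_{\rm eq}.$$

## 5 Graph Capturing Capabilities

### 5.1 Arbitrary Graphs

One coordinate can handle all triples with a given relation and head. Alternatively, it can handle all triples on two given entities. In the worst case, nothing beats the better of these two choices (Appendix D).

**Theorem 5.1 (Exact Dimension).** *ExpressivE captures every KG with $n$ entities and $m$ relations in dimension $d$ if and only if*

$$d\ge\min\left\{nm,\binom n2\right\}.$$

*The same holds for EqSlopes ExpressivE.*

### 5.2 Sparse Graphs

For sparse graphs, we give large relations their own coordinates and let small relations share random ones (Appendix E). A random KG of suitable density shows that this is optimal (Appendix F).

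**Theorem 5.2 (Optimal Dimension at Every Sparsity).** *For all $n\ge2$, $m\ge1$ and $N\ge16$, both $D(n,m,N)$ and $D_{\rm cvx}(n,m,N)$ are within absolute constant factors of*

$$\min\left\{nm,\ \ n^2,\ \ \sqrt{mN\ln N},\ \ \sqrt{\frac{nN\ln N}{\ln\ln N}},\ \ \left(\frac{N^2\ln^2N}{\ln\ln N}\right)^{1/3}\right\}.$$

The last term involves neither $n$ nor $m$. Hence the required dimension is always sublinear in the number of triples.

### 5.3 Inference Patterns

Bourgaux et al. (2024) point out that expressiveness and support for patterns need not be available in the same embedding. For three patterns, they can be combined at the optimal dimension (Appendix G).

**Proposition 5.3.** *Suppose that every relation occurs in $G$. Some embedding of dimension $\min\{nm,\binom n2\}$ captures $G$ and has the following property: it captures a symmetry, inversion or hierarchy pattern exactly if and only if that pattern holds in $G$.*

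## 6 Slope Ablation and Space Complexity

**Shared Slopes.** By Theorem 5.1, relation-specific slopes do not help in the worst case over all KGs. For sparse KGs they do.

**Theorem 6.1 (Shared Slopes).** *For all $n\ge2$, $m\ge1$ and $N\ge16$, the value $D_{\rm eq}(n,m,N)$ is within absolute constant factors of*

$$\min\left\{nm,\ \ n^2,\ \ \sqrt{mN\ln N},\ \ (N\ln N)^{2/3}\right\}.$$

For $n,m\ge N$, this exceeds the value in Theorem 5.2 by a factor $\Theta((\ln\ln N)^{1/3})$.

**Space Complexity.** ExpressivE has $(n+6m)d$ parameters. Suppose $m\le n$ and $N=O(n)$. The original theorem guarantees a model with $O(n^2m)$ parameters. Theorem 5.2 reduces this to

$$O\big(\min\{n^{3/2}\sqrt{m\log n},\ n^{5/3}\log^{2/3}n\}\big).$$

## 7 Conclusion

We have determined the worst-case dimension of ExpressivE exactly for arbitrary KGs, and up to a constant for every number of entities, relations and triples. Parallelograms with free slopes match arbitrary planar convex regions in this respect, while shared slopes do not. The results concern the existence of embeddings rather than their training, and the constants are not optimized. The dimension needed to capture a KG together with intersection or composition patterns is not addressed here.

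## A Overview of the Appendix

Appendix B fixes notation and Appendix C builds the basic coordinates. Appendix D proves Theorem 5.1. Appendices E and F prove the upper and lower bounds of Theorems 5.2 and 6.1. Appendix G proves Proposition 5.3.

The only cited result used in the proofs is Harris's inequality (Harris, 1960): for increasing events in finitely many independent Bernoulli variables, the probability of their intersection is at least the product of their probabilities.

## B Notation

We write $k_r$ for the number of true triples of $r$. The *row* of $r(a,b)$ consists of the triples $r(a,\cdot)$, and its *column* consists of the triples $r(\cdot,b)$. A rectangle $A\times B\subseteq\mathbf E^2$ is *$r$-free* if $r(a,b)$ is false for all $(a,b)\in A\times B$.

To *clear* a set of triples is to add sound coordinates that exclude all its false triples. The *cost* is the number of coordinates added.

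Put $\ell=\ln N$, $\lambda=\ln\ln N$ and $X=N\ell$. For $\Lambda\in\{1,\lambda\}$, let

$$\Phi_\Lambda=\min\{nm,\ n^2,\ \sqrt{mX},\ \sqrt{nX/\Lambda},\ (X^2/\Lambda)^{1/3}\}.\tag{2}$$

Theorem 5.2 concerns $\Phi_\lambda$. Theorem 6.1 concerns $\Phi_1$, whose fourth term is redundant because $\sqrt{nX}=(n^2)^{1/4}(X^{2/3})^{3/4}$. All implicit constants are absolute.

## C Basic Coordinates

Let $f,g$ be affine forms in $(u,v)$, where $f$ has a non-zero $u$-coefficient and $g$ has a non-zero $v$-coefficient. For compact intervals $I,J$, the region $\{f\in I,\ g\in J\}$ has the form (1), and its slopes depend only on $f$ and $g$.

Only finitely many points $(x_a,x_b)$ matter, so we may also take $I$ or $J$ to be a closed half-line or all of $\mathbb R$. When we state no condition, we use $\mathbb R$.

**Lemma C.1 (Rectangles).** *Let $A,B\subseteq\mathbf E$. Two sound coordinates with shared slopes exclude all triples $r(a,b)$ with $(a,b)\in A\times B$, simultaneously for all $r$ such that $A\times B$ is $r$-free. If $|A|=1$, one coordinate suffices.*

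**Proof.** The first coordinate uses the forms $u-v$ and $u+v$. Set $x=1$ on $A\setminus B$, $x=-1$ on $B$, and $x=0$ elsewhere. The condition $u-v\le1$ fails exactly on $(A\setminus B)\times B$.

The second coordinate uses the forms $2u+v$ and $u+2v$. Set $x=3$ on $A\cap B$, $x=2$ on $B\setminus A$, and $x=0$ elsewhere. The condition $2u+v\le7$ fails exactly on $(A\cap B)\times B$.

Impose these conditions on each $r$ for which $A\times B$ is $r$-free. If $|A|=1$, one of the two excluded sets is empty. ∎

In particular, clearing a row costs at most one coordinate. Clearing a column costs at most two, as does clearing all empty relations.

## D Proof of the Exact Dimension

**Upper Bound.** Clearing every row costs at most $nm$.

For the other bound, use one coordinate for each unordered pair $\{a,b\}$. Set $x_a=1$, $x_b=-1$, and $x=0$ elsewhere. The conditions

$$u-v\le1,\qquad u-v\ge-1,\qquad u+v\le1,\qquad u+v\ge-1$$

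fail exactly at $(a,b)$, $(b,a)$, $(a,a)$ and $(b,b)$, respectively. For each relation, impose those whose triple is false. These $\binom n2$ coordinates capture $G$. Both constructions have shared slopes.

**Lower Bound.** Let $\mathbf E=\mathbb Z_n$ and $\mathbf R=\{r_1,\dots,r_m\}$. Let the false triples be:

- $r_i(a,a+i)$ for all $a$, whenever $i\le m$ and $i<n/2$;
- $r_{n/2}(a,a+n/2)$ for $0\le a<n/2$, if $n$ is even and $m\ge n/2$.

There are $\min\{nm,\binom n2\}$ of them. They lie on distinct unordered pairs of distinct entities, and each is the only false triple in its row and in its column.

Suppose a sound coordinate excludes $r(a,b)$. The convex set $P_r$ contains $(x_a,x_c)$ for all $c\ne b$. So $x_b$ lies outside the closed interval spanned by these $x_c$, and $b$ is the unique minimizer or the unique maximizer of $x$. The column gives the same conclusion for $a$.

Thus the coordinate determines $\{a,b\}$ and excludes at most one false triple. This proves Theorem 5.1. ∎

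**Remark D.1.** For a convex coordinate, the same argument makes $a$ a unique extremum of $x$ and $b$ a unique extremum of $y$. At most four false triples are then excluded. So this KG needs at least $\frac14\min\{nm,\binom n2\}$ convex coordinates.

## E Proof of the Upper Bounds

Entities occurring in no true triple can share one embedding, and so can empty relations. After merging them, there are at most $2N+1$ entities and $N+1$ relations, hence at most $N^4$ triples. For bounded $N$, Theorem 5.1 now gives bounded dimension, while $\Phi_\Lambda\ge1$. We therefore assume that $N$ is large.

**Repetition.** Suppose a random choice of $O(1)$ sound coordinates excludes each triple of a set $U$ with probability at least $\theta$. After $j$ independent repetitions, the expected number of survivors is at most $e^{-\theta j}|U|$. So for $y\ge e$, we can reduce $U$ to at most $|U|/y$ triples at cost $O(\theta^{-1}\ln y)$. Taking $y=N^5$ clears $U$ at cost $O(\ell/\theta)$.

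### E.1 Coordinates for One Relation

**Lemma E.1.** *Let $\kappa\ge1$. Let $H_r$ be the set of heads, and $T_r$ the set of tails, of more than $\kappa$ true triples of $r$.*

1. *The triples of $r$ outside $H_r\times T_r$ can be cleared at cost $O(\kappa\ell)$.*
2. *If $k_r\ge1$, all triples of $r$ can be cleared at cost $O(\sqrt{k_r\ell})$.*

*Both constructions have shared slopes.*

**Proof.** Put each entity in $B$ independently with probability $1/(2\kappa)$. Let $A$ consist of all $a$ such that $\{a\}\times B$ is $r$-free, and apply Lemma C.1.

Consider a false triple $r(a,b)$ with $a\notin H_r$. It is excluded if $B$ contains $b$ and none of the at most $\kappa$ true tails of $a$. This has probability at least $1/(4\kappa)$. Repetition, together with the symmetric argument for $b\notin T_r$, proves the first claim.

If $k_r\ge\ell$, take $\kappa=\sqrt{k_r/\ell}$ and also clear the at most $k_r/\kappa$ rows with heads in $H_r$. If $k_r<\ell$, clear the rows containing a true triple one at a time, and clear all other rows with one rectangle. This costs at most $k_r+2\le3\sqrt{k_r\ell}$. ∎

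### E.2 Coordinates Shared by Many Relations

**Lemma E.2 (One Shape).** *Let $K\ge1$. There is a random pair of sound coordinates with shared slopes that excludes, with probability at least $1/(200K)$, each false triple $r(a,b)$ such that $k_r\le K$ and its row and column each contain at most $\sqrt K$ true triples.*

**Proof.** Let $q=1/(10\sqrt K)$. Choose $A$ and $B$ independently, each containing every entity independently with probability $q$, and apply Lemma C.1.

We have $(a,b)\in A\times B$ with probability $q^2$. Given this, the expected number of true triples of $r$ in $A\times B$ is at most $2\sqrt Kq+Kq^2<1/2$. ∎

With free slopes, one coordinate can offer $L$ rectangles of equal area and different shapes. Each relation may use only one of them. If few triples remain to be excluded, they rarely compete for this choice, and the success probability grows by a factor of order $L$.

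**Lemma E.3 (Many Shapes).** *Let $\delta\ge1$, and let $L\ge1$ be an integer with $2^L\delta\le\sqrt K$. Let $U$ be a set of false triples without self-loops. Suppose that for each $r(a,b)\in U$:*

- *$r$ has at most $K$ true triples and at most $K/L$ triples in $U$;*
- *the row and the column of $r(a,b)$ each contain at most $\delta$ true triples and at most $\delta$ triples of $U$.*

*Then some random sound coordinate excludes each triple of $U$ with probability at least $L/(400K)$.*

**Proof.** *Entity values.* Let $q=1/(10\sqrt K)$, and draw independent uniform $\xi_e\in[0,1]$ for $e\in\mathbf E$. For $0\le i\le L$, put

$$A_i=\{e:\xi_e\le2^iq\},\qquad B_i=\{e:\xi_e\ge1-2^{-i}q\},\qquad Q_i=A_i\times B_i.$$

Since $2^Lq\le1/10$, the sets $A_L$ and $B_1$ are disjoint.

For $a\in A_L$, set $x_a=1-3^{i-L-1}$, where $i\ge1$ is least with $a\in A_i$. For $b\in B_1$, set $x_b=-1+3^{-j}$, where $j\le L$ is greatest with $b\in B_j$. Set $x=0$ elsewhere. For $1\le i\le L$, consider

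$$f_i(u,v)=3^{L+1-i}(1-u)+3^i(1+v).$$

At any point $(x_a,x_b)$, both summands are positive. The first is at most $1$ if $a\in A_i$ and at least $3$ otherwise. The second is at most $1$ if $b\in B_i$ and at least $3$ otherwise. So the condition $f_i\ge3$ fails exactly on $Q_i$.

*Regions.* For $z=r(a,b)\in U$ and $1\le i\le L$, let $S_{z,i}$ be the event that:

1. $a\in A_i\setminus A_{i-1}$ and $b\in B_i$;
2. $Q_i$ is $r$-free;
3. no other triple of $U$ with relation $r$ lies in $Q_1\cup\dots\cup Q_L$.

For each $r$, at most one of these events occurs. If $S_{z,i}$ occurs, impose $f_i\ge3$ on $r$. This is sound and excludes $z$.

*Probability.* Condition 1 has probability $q^2/2$. Condition on it, and consider a pair $(a',b')\ne(a,b)$. If $a'=b'$, $a'=b$ or $b'=a$, this pair lies in none of $Q_1,\dots,Q_L$. In the remaining cases:

- if $a'=a$ or $b'=b$, it lies in $Q_1\cup\dots\cup Q_L$ with probability at most $2^Lq$;
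- otherwise, it lies in each $Q_j$ with probability $q^2$.

Condition 2 therefore fails with probability at most $2\delta2^Lq+Kq^2\le0.21$. Condition 3 fails with probability at most $2\delta2^Lq+(K/L)Lq^2\le0.21$. Hence $\Pr(S_{z,i})\ge q^2/4$. Summing over the $L$ disjoint events proves the lemma. ∎

**Proposition E.4 (Small Relations).** *Let $K\ge\ell^2$ and $\delta=\sqrt K/\ell^{1/4}$. All relations with $k_r\le K$ can be cleared at total cost $O(K\ell/\lambda+N/\delta)$.*

**Proof.** Let $L=\lfloor\frac14\log_2\ell\rfloor=\Theta(\lambda)$, so that $2^L\delta\le\sqrt K$. We use $\lambda=O(\ell^{1/4})$ throughout. A triple *remains* if it is false, belongs to a relation with $k_r\le K$, and has not yet been excluded.

1. Clear the at most $2N/\delta$ rows and columns with more than $\delta$ true triples.

2. We have $\delta\le\sqrt{K/\lambda}$. So Lemma E.2 with parameter $K/\lambda$ and repetition clear all relations with $k_r\le K/\lambda$, at cost $O(K\ell/\lambda)$.

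3. At most $N\lambda/K$ relations are left. Apply the first part of Lemma E.1 to each, with $\kappa=\sqrt K/\ell$. This costs $O(N\lambda/\sqrt K)=O(N/\delta)$. The remaining triples of $r$ lie in $H_r\times T_r$, where
$$|H_r|,|T_r|\le k_r/\kappa\le\sqrt K\ell.$$
So at most $\sum_rk_r^2/\kappa^2\le N\ell^2$ triples remain. At most $N\ell/\sqrt K$ of them are self-loops.

4. Apply Lemma E.2 with parameter $K$ and repetition with $y=\ell^3$, once to the remaining self-loops and once to the other remaining triples. This costs $O(K\lambda)=O(K\ell/\lambda)$. At most $N/\sqrt K$ self-loops and $N/\ell$ other triples survive. Clear the row of each surviving self-loop.

5. Clear every row and column with more than $\delta$ remaining triples, at cost $O(N/\delta)$. At most $NL/(K\ell)$ relations have more than $K/L$ remaining triples. For each of these, clear all rows with heads in $H_r$. This costs at most $NL/\sqrt K=O(N/\delta)$.

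6. The remaining triples now satisfy the hypotheses of Lemma E.3. Repetition clears them at cost $O(K\ell/L)$. ∎

### E.3 Combining the Bounds

Theorem 5.1 gives the bounds $nm$ and $n^2$. Lemma E.1 and the Cauchy–Schwarz inequality give the bound

$$O\Big(1+\sum_r\sqrt{k_r\ell}\Big)=O(\sqrt{mX}).$$

All three hold with shared slopes.

For any $K>0$, at most $N/K$ relations have $k_r>K$. Clearing them either row by row or by Lemma E.1 costs

$$O\big(\min\{nN/K,\ N\sqrt{\ell/K}\}\big).\tag{3}$$

**Upper Bound of Theorem 5.2.** Let $\Phi=\Phi_\lambda$. We may assume that the minimum in (2) is attained by its fourth or fifth term. In both cases,

$$\Phi^3\ge X^2/\lambda^2.$$

For the fifth term this is immediate. For the fourth, it follows from $\Phi^2=nX/\lambda$ and $n\ge\sqrt\Phi$.

Set $K=\Phi\lambda/\ell$. Then $K^3\ge N^2\lambda/\ell$, so $K\ge\ell^2$. With $\delta$ as in Proposition E.4,

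$$(N/\delta)^2=\frac{X^2}{\ell^{1/2}\lambda\Phi}\le\frac{\lambda}{\ell^{1/2}}\,\Phi^2\le\Phi^2.$$

The relations with $k_r\le K$ thus cost $O(\Phi)$.

The two expressions in (3) are $nX/(\lambda\Phi)$ and $X/\sqrt{\lambda\Phi}$. The first equals $\Phi$ if the fourth term attains the minimum, and the second equals $\Phi$ if the fifth does. So the other relations also cost $O(\Phi)$. ∎

**Upper Bound of Theorem 6.1.** It remains to prove the bound $O(X^{2/3})$. Set $K=X^{2/3}/\ell$. Clear all rows and columns with more than $\sqrt K$ true triples. Then use Lemma E.2 with repetition for the relations with $k_r\le K$, and use (3) for the others. All slopes are shared, and the total cost is

$$O\big(N/\sqrt K+K\ell+N\sqrt{\ell/K}\big)=O(X^{2/3}).\qquad∎$$

## F Proof of the Lower Bounds

### F.1 Sparse Graphs of Large Dimension

**Proposition F.1.** *Let $s$ be sufficiently large and $1\le\mu\le s$. Put $\eta=\ln\ln s$ for convex coordinates and $\eta=1$ for EqSlopes coordinates, and let*

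$$p=\frac{\max\{1,\mu\eta/s\}}{\ln s}.$$

*Some KG with $s$ entities, $\mu$ relations and at most $2ps^2\mu$ triples needs more than $s\mu/40000$ coordinates of the respective kind.*

The proof compresses each coordinate into four short *sketches*. If the coordinate excludes a triple, one of its sketches names a small set of triples that must all be false. We show that a fixed family of sketches is so unlikely to account for a random KG that a union bound over all families succeeds.

**Proof.** Let $\varepsilon=10^{-4}$, $F=\lfloor\varepsilon s\mu\rfloor$ and $t=\lceil4\ln^2s\rceil$. Note that $1/\ln s\le p\le1/2$. Make each triple true independently with probability $p$. All asymptotics are for $s\to\infty$, uniformly in $\mu$.

**Step 1: No large false submatrices.** Fixing a relation, a head or a tail gives a matrix of triples. Call $G$ *typical* if none of these at most $3s$ matrices has an entirely false $t\times t$ submatrix. The probability that $G$ is not typical is at most

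$$3s\cdot s^{2t}e^{-pt^2}\le3s^{1-2t}=o(1).$$

**Step 2: Sketches.** A *convex sketch* consists of four lists, each without repetition:

- a list $\alpha$ of $t$ heads and a list $\beta$ of $t$ tails;
- a list $\sigma$ of at most $t^2$ relation–head pairs;
- a list $\tau$ of at most $t^2$ relation–tail pairs.

A sketch assigns *certificates*, which are sets of triples, as follows:

- For every $r$, the triple $r(\alpha_i,\beta_j)$ gets the *grid certificate* $\{r(\alpha_{i'},\beta_{j'}):i'\le i,\ j'\le j\}$.
- If $\sigma_i=(r,a)$, then for every $b$ the triple $r(a,b)$ gets $\{r'(a',b):(r',a')\in\{\sigma_1,\dots,\sigma_i\}\}$.
- If $\tau_i=(r,b)$, then for every $a$ the triple $r(a,b)$ gets $\{r'(a,b'):(r',b')\in\{\tau_1,\dots,\tau_i\}\}$.

An *EqSlopes sketch* replaces $\alpha$ and $\beta$ by a list $\pi$ of $t^2$ distinct head–tail pairs. It has no grid certificates. Instead, if $\pi_i=(a,b)$, then for every $r$ the triple $r(a,b)$ gets $\{r(a',b'):(a',b')\in\{\pi_1,\dots,\pi_i\}\}$.

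These definitions do not involve $G$. There are at most $(s^2+1)^{4t^2}\le s^{9t^2}$ sketches of either kind. Each assigns at most $3st^2$ certificates, each of size at most $t^2$. We count certificates with multiplicity.

*Claim.* If $G$ is typical, then every sound coordinate has four sketches such that each triple it excludes gets an entirely false certificate from one of them.

For a convex coordinate, sort the heads by non-increasing $\pm x$ and the tails by non-increasing $\pm y$, breaking ties arbitrarily. This gives four pairs of orders.

If $r(a,b)$ is excluded, then $(x_a,y_b)$ lies outside the convex hull of the finitely many true points of $r$. Some linear form is therefore larger at $(x_a,y_b)$ than at all these points. For the pair of orders matching the signs of its coefficients,

$$r(a',b')\text{ is false whenever }a'\text{ is no later than }a\text{ and }b'\text{ is no later than }b.\tag{4}$$

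We build one sketch from each pair of orders. Let $\alpha$ list the first $t$ heads and $\beta$ the first $t$ tails. Let $R'$ be the set of relations $r'$ such that $r'(\alpha_1,b')$ is false for all $b'\in\beta$. Typicality gives $|R'|<t$.

For $(r',a')\in R'\times\alpha$, take the length of the longest initial segment of the tail order on which $r'(a',\cdot)$ is false. Let $\sigma$ list $R'\times\alpha$ by non-increasing length. Define $\tau$ symmetrically.

Now suppose that (4) holds. Typicality forces $a\in\alpha$ or $b\in\beta$.

- If $a\in\alpha$ and $b\in\beta$, the grid certificate is entirely false.
- If $a\in\alpha$ and $b\notin\beta$, then $r\in R'$, and the segment of $(r,a)$ contains $b$. So do the segments of all earlier entries of $\sigma$. The certificate from $\sigma$ is therefore entirely false.
- If $a\notin\alpha$ and $b\in\beta$, the same holds for $\tau$.

For an EqSlopes coordinate, use the four forms $\pm(u-\rho^tv)$ and $\pm(v-\rho^hu)$, which do not depend on $r$. Each excluded triple is separated from the true points of its relation by one of them. For each form, construct the orders and $\alpha,\beta,\sigma,\tau$ as above. Let $\pi$ list $\alpha\times\beta$ by non-increasing value of the form. In the first case above, the certificate from $\pi$ is entirely false, and the other cases are unchanged. This proves the claim.

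In Steps 3–6, fix an arbitrary sequence of $F$ sketches, independently of $G$.

**Step 3: Pruning.** To obtain independent events, we remove triples that could lie in too many certificates.

A head–tail pair *occurs* in a sketch if it belongs to $\alpha\times\beta$, or to $\pi$ in the EqSlopes case. Relation–head and relation–tail pairs occur if they belong to $\sigma$ and $\tau$, respectively. A pair is *popular* if it occurs in more than $s^{0.9}$ of the $F$ sketches. There are at most $\mu s^{0.1}t^2$ popular pairs of each kind.

The popular head–tail pairs form a bipartite graph on two disjoint copies of $\mathbf E$. Call a vertex a *hub* if its degree exceeds $s^{0.2}$. There are at most $2s^{0.9}t^2$ hubs. Let $\Gamma$ be the graph left after deleting them.

A head–tail pair is *generic* if neither end is a hub and no walk of length three in $\Gamma$ joins its ends. A generic pair is not popular, since an edge can be traversed three times. A triple $r(a,b)$ is *generic* if $(a,b)$ is generic and neither its relation–head pair nor its relation–tail pair is popular. The number of other triples is at most

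$$\mu\,(2s^{1.9}t^2+s^{1.6}+2s^{1.1}t^2)=o(\mu s^2).\tag{5}$$

Keep only the certificates assigned to generic triples. From each grid certificate, delete the triples whose head or tail is a hub or whose head–tail pair is popular. From each other certificate, delete the triples that come from popular list entries.

From now on, *certificate* means a pruned certificate. It still contains the triple to which it is assigned, and it is entirely false if the original was. An unpopular pair occurs in at most $s^{0.9}$ sketches, and a sketch puts a given triple in at most $t^2$ certificates of each type. Hence

$$\text{every triple belongs to at most }3s^{0.9}t^2\text{ certificates.}\tag{6}$$

**Step 4: Few certificates are small.** Put $M=42ps\ln s$. We show that each sketch assigns

$$\text{at most }4s\text{ certificates of size }1,\quad\text{and at most }Mw\text{ of size at most }w\ \ (w\ge1).\tag{7}$$

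For a fixed tail, the certificates from $\sigma$ have distinct sizes. So at most $sw$ certificates from $\sigma$ have size at most $w$. The same bound holds for $\tau$ and $\pi$. This proves (7) in the EqSlopes case.

For grid certificates, fix $r$ and delete the hubs from $\alpha$ and $\beta$. Write the resulting lists as $a_1,a_2,\dots$ and $b_1,b_2,\dots$. Call a position $(i,j)$ *plain* if $(a_i,b_j)$ is not popular.

Let $S$ be the set of positions $(i,j)$ such that $(a_i,b_j)$ is generic and the rectangle $[1,i]\times[1,j]$ contains at most $w$ plain positions. Every position of $S$ is plain. The number of grid certificates for $r$ of size at most $w$ is at most $|S|$.

At most $w$ positions of $S$ have $i=1$, because the rectangle of the last one contains them all. Likewise, at most $w$ have $j=1$. Moreover, if $(i,j)\in S$, $i_0<i$ and $j_0<j$, then

$$\text{at least one of }(i,j_0),\ (i_0,j_0),\ (i_0,j)\text{ is plain.}\tag{8}$$

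Otherwise, $a_i,b_{j_0},a_{i_0},b_j$ would be a walk in $\Gamma$. For $w=1$, statement (8) rules out positions with $i,j\ge2$, so $|S|\le2$. Thus there are at most $2s+2\mu\le4s$ certificates of size one.

For general $w$, partition the positions with $i,j\ge2$ into blocks

$$(2^g,2^{g+1}]\times(2^h,2^{h+1}],\qquad 0\le g,h<\lceil\log_2t\rceil.$$

Suppose a block meets $S$ in a non-empty set $S'$. Let $I$ and $J$ be the two projections of $S'$, and put $I_0=[1,2^g]$ and $J_0=[1,2^h]$. Each of the sets

$$I\times J_0,\qquad I_0\times J_0,\qquad I_0\times J$$

lies in the rectangle of a single position of $S'$. So each contains at most $w$ plain positions.

Apply (8) to all $|S'|2^{g+h}$ choices of $(i,j)\in S'$ and $(i_0,j_0)\in I_0\times J_0$. One plain position accounts for at most $2^{g+h}$ of these choices. Therefore $|S'|\le3w$.

Now consider all blocks with a given value of $g-h$, and take the last one that meets $S$. The earlier ones lie in its set $I_0\times J_0$, so together they contain at most $w$ positions of $S$. Each value of $g-h$ thus contributes at most $4w$ positions, and

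$$|S|\le2w+8w\lceil\log_2t\rceil\le40w\ln\ln s.$$

Summing over $r$ and adding $\sigma$ and $\tau$ gives at most $(2s+40\mu\eta)w\le Mw$ certificates. This proves (7).

**Step 5: Many triples have small weight.** Let $\psi(y)=-\ln(1-e^{-y})$. This function is decreasing, and

$$\int_0^\infty\psi(y)\,dy=\sum_{j\ge1}j^{-2}<2.$$

Give a certificate $W$ the weight $\psi(p|W|/2)$. By (7), the $k$-th smallest certificate of a sketch has size at least $k/M$. So the total weight of a sketch is at most

$$\sum_{k\ge1}\psi\Big(\frac{pk}{2M}\Big)\le\frac{4M}{p}=168\,s\ln s.$$

Call a generic triple *exposed* if:

1. it is assigned no certificate of size one;
2. it is assigned at most $t^2$ certificates;
3. its certificates have total weight at most $(\ln s)/20$.

These conditions fail for at most $4sF$, $3sF$ and $3360sF$ triples, respectively. Since $3367\varepsilon<0.34$, estimate (5) shows that at least $\mu s^2/2$ triples are exposed.

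**Step 6: Independent obstructions.** For an exposed triple $z$, let $Y_z$ be the event that $z$ is false and every certificate assigned to $z$ contains a true triple.

Each such certificate $W$ has $|W|\ge2$. So $W\setminus\{z\}$ contains a true triple with probability

$$1-(1-p)^{|W|-1}\ge1-e^{-p|W|/2}=e^{-\psi(p|W|/2)}.$$

These events are increasing and do not depend on the truth value of $z$. Harris's inequality gives

$$\Pr(Y_z)\ge(1-p)s^{-0.05}\ge s^{-0.05}/2.$$

The event $Y_z$ depends only on its *support*, the union of $\{z\}$ and the certificates assigned to $z$. A support has at most $t^4$ elements. By (6), a triple lies in at most $4s^{0.9}t^2$ supports.

We can therefore greedily select at least $\mu s^{1.1}/(8t^6)$ exposed triples with pairwise disjoint supports. Their events are independent, so

$$\Pr(\text{no }Y_z\text{ occurs})\le\exp\big(-\mu s^{1.05}/(16t^6)\big).\tag{9}$$

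**Step 7: Union bound.** There are at most $\exp(9t^2\mu s\ln s)$ sequences of $F$ sketches. Since $t$ is polylogarithmic in $s$, (9) shows that with probability $1-o(1)$, every sequence has an event $Y_z$ that occurs.

By Markov's inequality, $|G|\le2ps^2\mu$ with probability at least $1/2$. So some typical $G$ has both properties.

Suppose $d$ coordinates capture this $G$, with $4d\le F$. Take their $4d$ sketches from Step 2, and pad the sequence to length $F$ by repetition. Every false generic triple then has an entirely false certificate, so no $Y_z$ occurs. This is a contradiction. Hence $4d\ge F+1>\varepsilon s\mu$. ∎

### F.2 Choosing the Parameters

Let $\Lambda=\lambda$ for convex coordinates and $\Lambda=1$ for EqSlopes coordinates, and write $\Phi=\Phi_\Lambda$. If $N$ is bounded, then so is $\Phi$, and $d\ge1$ suffices. So assume that $N$ is large.

Adding unused entities or relations cannot lower the required dimension. It is therefore enough to find a KG with at most $n$ entities, $m$ relations and $N$ triples that needs $\Omega(\Phi)$ coordinates. Put

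$$s_*=\max\{\Phi/m,\ \sqrt\Phi,\ \Lambda\Phi^2/X\},\qquad\mu_*=\Phi/s_*.$$

The first, second and fourth terms of (2) give $s_*\le n$. The third and fifth give $s_*\le X/\Phi$. Also, $1\le\Phi\le X^{2/3}\le N\le X/\Lambda$ gives $s_*\le\Phi\le N$. Consequently,

$$1\le\mu_*\le\min\{m,s_*\},\qquad s_*^2\mu_*\le X,\qquad\Lambda s_*\mu_*^2\le X.\tag{10}$$

**Case $s_*^3\le N$.** If $s_*<2$, then $\Phi<4$ and there is nothing to prove. Otherwise, use the KG of Appendix D with $\lfloor s_*\rfloor$ entities and $\lfloor\mu_*\rfloor$ relations. It has at most $s_*^3\le N$ triples. By Remark D.1, it needs $\Omega(s_*\mu_*)=\Omega(\Phi)$ coordinates.

**Case $s_*^3>N$.** Let $s=\lceil s_*/16\rceil$ and $\mu=\lceil\mu_*/16\rceil$. For large $N$,

$$s\le s_*/8,\qquad\mu\le\min\{\mu_*,s\},\qquad\ln s\ge\ell/4,\qquad\eta\le\Lambda.$$

By (10), the KG of Proposition F.1 has at most

$$\frac{2\max\{s^2\mu,\ \eta s\mu^2\}}{\ln s}\le\frac{2(X/8)}{\ell/4}=N$$

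triples. It needs more than $s\mu/40000=\Omega(\Phi)$ coordinates.

Together with Appendix E and $D_{\rm cvx}\le D$, this proves Theorems 5.2 and 6.1. ∎

## G Details on Capturing Patterns Exactly

We prove Proposition 5.3. Every coordinate of Appendix D uses, for all relations, one of the pairs of forms

$$(f,g)=(u-v,\ u+v)\qquad\text{or}\qquad(f,g)=(2u+v,\ u+2v).$$

Replace $P_r$ by $\{f\in I_r,\ g\in J_r\}$, where $I_r$ and $J_r$ are the smallest closed intervals containing the values of $f$ and $g$ on the true pairs of $r$. The coordinate stays sound and still excludes every triple it excluded before. So the embedding still captures $G$.

The new region is monotone in the set of true pairs. Hence every hierarchy pattern that holds in $G$ becomes an inclusion of regions in each coordinate.

Exchanging $u$ and $v$ permutes $f$ and $g$ up to sign. Reversing all true pairs therefore reflects the region in the line $u=v$. Hence every symmetry or inversion pattern that holds in $G$ is also captured exactly.

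Conversely, a pattern captured exactly holds for the embedded entities. Since the embedding captures $G$, that pattern holds in $G$. ∎
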